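# Dimension-Free Spectral Convergence of Diffusion Features at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral feature forecasting accelerates diffusion sampling by fitting low-degree Chebyshev polynomials to features along the sampling trajectory. Its analysis assumes that these features are analytic in time on a fixed complex neighborhood. We determine how much of this assumption follows from the model itself. If the ideal denoiser is Lipschitz in space, then the degree-$M$ Chebyshev approximation of the noise prediction along the probability flow has per-coordinate error $\exp(-cM^{2/3})$, with no dependence on the dimension. No higher derivatives or support conditions are assumed, and all log-concave distributions are covered. The exponent $2/3$ is optimal, even for strongly log-concave data, so a dimension-free Bernstein ellipse need not exist. As an application, a causal Chebyshev ridge forecaster, fed only its own cached outputs, reproduces the reference sample to per-coordinate error $\delta$ with $\operatorname{polylog}(1/\delta)$ evaluations in every dimension.

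## 1. Introduction

Feature caching replaces expensive denoiser evaluations by forecasts from earlier ones [10, 15]. In *Spectrum*, Han et al. [9] make these forecasts by Chebyshev ridge regression. One small degree works for both images and videos, although their dimensions differ greatly.

Their error bound assumes that each feature extends analytically to a Bernstein ellipse. It does not say whether such an ellipse exists, or how it shrinks with the dimension $d$. There is reason for concern. The sampler moves at speed of order $\sqrt d$, so each application of the chain rule can cost a factor $\sqrt d$. A direct estimate then requires a degree polynomial in $d$.

We show that these factors cancel at every order when the denoiser is Lipschitz in space. The resulting regularity falls just short of analyticity. The $k$-th time derivative grows like $(k!)^{3/2}$, and this growth is attained.

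The contributions are as follows. **1.** We bound time derivatives of every order, for the score and for all Lipschitz posterior features, with universal constants. **2.** We deduce that degree $O(\log^{3/2}(1/\delta))$ gives per-coordinate accuracy $\delta$ in every dimension. **3.** We prove a matching lower bound. **4.** We give a dimension-free guarantee for the final sample of a Chebyshev ridge forecaster, including the feedback of its errors into the cache.

## 2. Related Work

**Feature caching and forecasting.** FORA [15] reuses cached features, TaylorSeer [10] extrapolates them locally, and Spectrum [9] fits them globally. Ye et al. [18] study how a given cache error propagates. Our subject is the temporal regularity that makes the cache error small.

**Temporal regularity of the probability flow.** Under a Lipschitz score, the score perturbation lemma of Chen et al. [4] bounds the first time derivative by $O(\sqrt d)$. Theorem 3.1 extends this to all orders. Under bounded support, Beyler and Bach [3] obtain local errors of order $\sqrt d$ for Euler's method and $d$ for Heun's. Distribution-free Taylor and Euler estimates appear in [17].

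The closest all-order result is due to Gatmiry, Chen and Salim [7]. For data in a ball of radius $R$, at constant noise, their coordinatewise bound grows like $(Ck(R^2+k))^k$. It needs no Lipschitz assumption on the true score, but $R^2$ is typically of order $d$. Our bound is $(CLk^{3/2})^k$, where $L$ is the denoiser's Lipschitz constant.

**Other techniques.** Controlling all matrix flattenings of a tensor is familiar from iterated noncommutative Khintchine inequalities [2, 8, 11]. We also recall its use for fixed-order derivative estimates in log-concave sampling [13]; we cite that preprint from memory and use none of its results. The proof further draws on Angenent's time-scaling trick [1], Lyons–Zheng martingale representations [12], interpolation on the disc [5], and Cauchy majorants. Quadratic oversampling for stable polynomial fitting is classical; see [6].

## 3. Method

### 3.1. Features along the Sampling Trajectory

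**Diffusion model and sampling.** Let $X$ be a random vector in $\mathbb R^d$, and let $Y_t=X+W_t$ for an independent Brownian motion $W$. Write $p_t$ for the density of $Y_t$ and $f=\log p_t$. The ideal denoiser and noise predictor are
$$m_t(y)=\mathbb E[X\mid Y_t=y]=y+t\nabla f(y,t),\qquad \boldsymbol\epsilon(y,t)=-\sqrt t\,\nabla f(y,t).$$
The reference trajectory solves the probability flow ODE [16]
$$\dot x_t=-\tfrac12\nabla f(x_t,t),\qquad x_t\sim p_t .$$
Variance-preserving diffusion and Gaussian flow matching reduce to this form by rescaling space and time.

**Features and error.** A *posterior feature* is either the score $\nabla f$ or a map $g(y,t)=\mathbb E[\varphi(X)\mid Y_t=y]$, with $\varphi$ integrable and vector-valued. We measure random vectors by
$$\|Z\|_{\rm rms}=\big(\mathbb E|Z|^2/d\big)^{1/2}.$$
For example, $\|\boldsymbol\epsilon(x_t,t)\|_{\rm rms}\le1$. The letters $c,C$ denote positive universal constants that may change between occurrences.

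**The Lipschitz assumption.** We assume that $m_t$ is $L$-Lipschitz, with $L\ge1$, on the relevant noise range. Since $\nabla m_t=\operatorname{Cov}(X\mid Y_t)/t\succeq0$, this implies
$$\|\nabla^2f(\cdot,t)\|_{\rm op}\le L/t. \tag{1}$$
By the Brascamp–Lieb inequality, every log-concave distribution satisfies the assumption with $L=1$ at all noise levels.

### 3.2. From Space to Time: Bounding Derivatives of Every Order

**Theorem 3.1 (Dimension-Free Temporal Regularity).** *Suppose that, at all noise levels in $[t/2,t]$, the denoiser is $L$-Lipschitz and the posterior feature $g$ is $\Lambda$-Lipschitz. Then for every $k\ge1$,*
$$\Big\|t^k\frac{d^k}{dt^k}g(x_t,t)\Big\|_{\rm rms}\le \Lambda\sqrt{t/L}\;k!\,\big(CL\sqrt k\big)^k .$$

The proof keeps the large velocity inside a divergence, which becomes a stochastic integral. To reach order $k$, we need the $j$-th Taylor coefficient in a moment of order $q=2k/j$. At that step, the stochastic integral costs $\sqrt q$, one spatial derivative costs $j$, and integration in time recovers $\sqrt j$. The net cost is $\sqrt{qj}\asymp\sqrt k$ at every step.

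### 3.3. Spectral Convergence of Diffusion Features

Fix $0<t_0<t_1$ with $H=\log(t_1/t_0)\ge1$. Parameterize the trajectory by $t=t_1e^{-s}$ for $s\in[0,H]$, and let
$$h(s)=\boldsymbol\epsilon(x_t,t).$$
Let $p_M$ be the degree-$M$ Chebyshev truncation of $h$ on $[0,H]$, taken separately for each sample and channel.

**Theorem 3.2 (Spectral Convergence).** *Suppose that the denoiser is $L$-Lipschitz on $[t_0/2,t_1]$, and put $\kappa=LH$. For every $M\ge1$,*
$$\Big\|\sup_{s\in[0,H]}|h(s)-p_M(s)|\Big\|_{\rm rms}\le C\kappa^2\exp\!\big(-c(M/\kappa)^{2/3}\big).$$
*The same bound, multiplied by $\Lambda$, holds along the trajectory for any posterior feature that is $\Lambda/\sqrt t$-Lipschitz on this range.*

Thus degree $O(\kappa\log^{3/2}(\kappa/\delta))$ suffices for accuracy $\delta\le1/2$. The exponent cannot be improved.

**Theorem 3.3 (Optimality).** *Let $[t_0,t_1]=[1,e]$. In every even dimension there is a strongly log-concave distribution such that, for all $M\ge1$ and every possibly sample-dependent polynomial $P$ of degree at most $M$,*
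$$\Big\|\sup_{s\in[0,1]}|h(s)-P(s)|\Big\|_{\rm rms}\ge \exp(-CM^{2/3}).$$
*Moreover, fix any $\rho>1$ and $B<\infty$. The probability that $h$ extends analytically to the Bernstein ellipse of parameter $\rho$, with $|h|\le B\sqrt d$ there, tends to zero as $d\to\infty$.*

### 3.4. Analysis and Extensions

**Forecasting in closed loop.** An accelerated sampler evaluates the network at its own approximate states. We account for this with a sliding-window variant of Spectrum. Write $\sigma(s)=\sqrt{t_1}e^{-s/2}$, so that the reference ODE is $dx/ds=-\frac12\sigma h$.

Given $M\ge1$, set $N=8M^2$ and $w=c/(L\sqrt M)$, with $c$ sufficiently small. Use the schedule
$$s_j=\frac jN\,we^{-M}\quad(j\le N),\qquad s_{j+1}=\min\Big\{H,\ s_j+\frac{\min(s_j,w)}N\Big\}\quad(j\ge N),$$
ending at $s_K=H$.

> **Algorithm 1: Windowed Chebyshev ridge forecaster.**
> **Input:** network $\boldsymbol\epsilon_\theta$, initial latent $x_{t_1}$, degree $M$, ridge weight $\lambda\in[0,1]$.
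>
> Set $\hat x_j=x_{t_1}$ for $j\le N$. For each $j<K$, cache $e_j=\boldsymbol\epsilon_\theta(\hat x_j,\sigma(s_j)^2)$ once $\hat x_j$ is available. For $j=N,\dots,K-1$:
>
> 1. Let $a$ be the largest index with $s_a\le\max(s_j-w,0)$.
> 2. In the Chebyshev basis of $[s_a,s_j]$, fit $P=\sum_{m\le M}c_mT_m$ by minimizing
> $$\sum_{i=a+1}^j\frac{s_i-s_{i-1}}{s_j-s_a}\,|P(s_i)-e_i|^2+\lambda\sum_m|c_m|^2 .$$
> 3. Set $\hat x_{j+1}=\hat x_a-\frac12\int_{s_a}^{s_{j+1}}\sigma(s)P(s)\,ds$.

**Theorem 3.4 (Error of the Final Sample).** *Assume the hypothesis of Theorem 3.2. Suppose that, for $t\in[t_0,t_1]$, the network $\boldsymbol\epsilon_\theta(\cdot,t)$ is $L/\sqrt t$-Lipschitz and $\|(\boldsymbol\epsilon_\theta-\boldsymbol\epsilon)(Y_t,t)\|_{\rm rms}\le\eta$. Then Algorithm 1 uses $K\le C(M^3+\kappa M^{5/2})$ evaluations, and*
$$\|\hat x_K-x_{t_0}\|_{\rm rms}\le\sqrt{t_0}\,e^{C\kappa}\big(\eta+\sqrt\lambda+e^{-M}\big).$$

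**Complexity.** For an exact network, $\lambda=0$, and fixed $L,t_0,t_1$, accuracy $\delta$ takes $O(\log^3(1/\delta))$ evaluations. For any log-concave distribution, the range $[\delta^2,\delta^{-2}]$ takes $O(\log^{7/2}(1/\delta))$ evaluations. Neither count depends on the dimension.

**Limitations.** We claim optimality for the exponent in Theorem 3.2, but not for the dependence on $L$ or the evaluation count. The constants are too large to predict the practical choice $M=4$. For data with well-separated modes, $L$ can be large. Hidden activations of a trained network are covered only insofar as they approximate posterior features.

## 4. Conclusion

A spatial Lipschitz bound on the denoiser makes diffusion features spectrally approximable at a rate independent of dimension. For fixed Lipschitz constant and noise range, the worst-case exponent is exactly $2/3$. This replaces the analyticity assumption of spectral forecasting by a sharp theorem, which is strong enough to control the final sample.

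# Supplementary Material

## A. Proofs

### A.1. Tensor Inequalities and a Stochastic Representation

A *flattening* of a tensor is a matrix obtained by splitting its indices, or *legs*, into two nonempty groups. For a random tensor with at least two legs and $2\le q\le\infty$, define
$$\|T\|_q=\max_{\text{flattenings }T^\flat}\big(d^{-1}\,\mathbb E\|T^\flat\|_{S_q}^q\big)^{1/q},$$
where $S_q$ is the Schatten norm. For $q=\infty$, use the essential supremum of the operator norm. These norms are invariant under permutations of legs. The norm of a function $T(y,t)$ means that of $T(Y_t,t)$. We write $T\cdot S$ for contraction along one leg.

**Lemma A.1 (Hölder inequality for flattenings).** *If $1/q=1/q_1+1/q_2\le1/2$, then*
$$\|T\cdot S\|_q\le\|T\|_{q_1}\|S\|_{q_2}.$$

Contracting with $I_d$ shows in particular that $\|T\|_q$ is nondecreasing in $q$ when $T$ has a leg in $\mathbb R^d$. This is the case for all tensors used later.

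*Proof.* First take nonzero deterministic tensors, and fix a flattening $Q$ of $T\cdot S$. Let $c$ be the contracted leg. Let $A,B$ be the row and column legs coming from $T$, and $A',B'$ those coming from $S$. After transposing if necessary, $A$ and $B'$ are nonempty. Then
$$Q=(T_{A|Bc}\otimes I_{A'})(I_B\otimes S_{cA'|B'}).$$
This gives the first bound below. The other two follow because the Frobenius norm does not depend on the flattening:
$$\|Q\|_{\rm op}\le\|T_{A|Bc}\|_{\rm op}\|S_{cA'|B'}\|_{\rm op},\quad
\|Q\|_F\le\|T\|_F\|S_{c|A'B'}\|_{\rm op},\quad
\|Q\|_F\le\|T_{c|AB}\|_{\rm op}\|S\|_F. \tag{2}$$
All three also hold for complex tensors.

Put $\theta_1=2/q_1$, $\theta_2=2/q_2$ and $\theta_0=1-\theta_1-\theta_2$. Suppose first that all three are positive. Divide the unit circle into arcs $I_0,I_1,I_2$ of these normalized lengths.

Let $\rho=(T_{A|Bc}T_{A|Bc}^\top)^{1/2}$ act on $A$, and let $\nu=(T_{c|AB}T_{c|AB}^\top)^{1/2}$ act on $c$. Their powers are taken on their ranges. Choose analytic functions $\alpha,\beta$ on the disc, vanishing at $0$, with boundary real parts
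$$(\Re\alpha,\Re\beta)=(-1,0)\text{ on }I_0,\qquad (\theta_0/\theta_1,\theta_2/\theta_1)\text{ on }I_1,\qquad(0,-1)\text{ on }I_2 .$$
This is possible because both boundary functions have mean zero. Set $T(z)=\rho^{\alpha(z)}\nu^{\beta(z)}T$.

On $I_0$, the flattening $T(z)_{A|Bc}$ is a contraction. On $I_2$, so is $T(z)_{c|AB}$. On $I_1$, the real parts of the exponents sum to $q_1/2-1$. The operators $\rho,\nu$ commute, and $\|\rho^{q_1/2-1}T\|_F^2=\operatorname{tr}\rho^{q_1}$, with the same identity for $\nu$. Scalar Hölder therefore gives, on $I_1$,
$$\|T(z)\|_F^{\theta_1}\le\|\rho\|_{S_{q_1}}^{b}\|\nu\|_{S_{q_1}}^{1-b},\qquad b=\frac{\theta_0}{\theta_0+\theta_2}.$$
Define $S(z)$ and $b'$ in the same way, using $B'$ for $A$ and exchanging the indices $1$ and $2$.

Let $q'$ be conjugate to $q$, and take a matrix $Z=V|Z|$ with $\|Z\|_{S_{q'}}=1$. Put $Z(z)=V|Z|^{\gamma(z)}$. Here $\gamma$ is analytic, $\gamma(0)=1$, and $\Re\gamma$ equals $q'$ on $I_0$ and $q'/2$ elsewhere. Thus $Z(z)$ has trace norm $1$ on $I_0$ and Frobenius norm $1$ elsewhere.

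Form $Q(z)$ from $T(z)$ and $S(z)$. The function $\operatorname{tr}(Q(z)Z(z)^\top)$ is bounded and analytic, so its log-modulus at $0$ is at most its boundary average. Apply the three bounds in (2) on the respective arcs, and maximize over $Z$:
$$\|Q\|_{S_q}\le\|T_{A|Bc}\|_{S_{q_1}}^{b}\|T_{c|AB}\|_{S_{q_1}}^{1-b}\|S_{cA'|B'}\|_{S_{q_2}}^{b'}\|S_{c|A'B'}\|_{S_{q_2}}^{1-b'}.$$
If some $\theta_i=0$, this follows by a limit along which $b,b'\in[0,1]$ converge. For random tensors, apply Hölder in expectation and use $d^{-1/q}=d^{-1/q_1}d^{-1/q_2}$. ∎

The next lemma is a standard martingale form of the noncommutative Khintchine inequality.

**Lemma A.2.** *Let $F_r$ be a continuous adapted tensor with at least three legs, with all moments bounded in $r$. Contract one leg with $dW_r$. For $2\le q<\infty$,*
$$\Big\|\int_0^tF_r\cdot dW_r\Big\|_q^2\le2q\int_0^t\|F_r\|_q^2\,dr .$$

*Proof.* Fix a flattening of the integral and pass to its symmetric dilation $Z$, so that $dZ=\sum_cF_c\,dW^c$ with $F_c$ symmetric. In an eigenbasis of $Z$, the second derivative of $\operatorname{tr}|Z|^q$ in direction $F_c$ is
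$$\sum_{i,j}\frac{\phi'(z_i)-\phi'(z_j)}{z_i-z_j}(F_c)_{ij}^2\le2q^2\operatorname{tr}(|Z|^{q-2}F_c^2),\qquad\phi(x)=|x|^q .$$
Itô's formula and Hölder's inequality give
$$\frac d{dt}\big(\mathbb E\operatorname{tr}|Z|^q\big)^{2/q}\le2q\Big(\mathbb E\operatorname{tr}\big(\textstyle\sum_cF_c^2\big)^{q/2}\Big)^{2/q}.$$
The last trace is the sum of the $q$-th powers of the Schatten norms of two flattenings of $F$, with $c$ placed on either side. Its expectation is at most $2d\|F\|_q^q$. The dilation also contributes a factor $2$ on the left, and the claim follows. ∎

Write $\operatorname{div}_pF=\operatorname{div}F+F\cdot\nabla f$, acting on a designated leg, and define
$$D=\partial_t-\tfrac12\nabla f\cdot\nabla,\qquad
\mathcal A=\partial_t-\tfrac12\Delta-\nabla f\cdot\nabla=D-\tfrac12\operatorname{div}_p\nabla .$$
The operator $D$ differentiates along the probability flow. Also,
$$p\,\mathcal Au=(\partial_t-\tfrac12\Delta)(pu).$$
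For a posterior feature $g$, the product $pg$ solves the heat equation. Hence $\mathcal Ag=0$.

**Lemma A.3.** *Suppose that $\mathcal Au=\operatorname{div}_pF+R$ on $[s,t]$, where $u,F,R$ are smooth and have uniformly bounded second moments. Then*
$$u(Y_t,t)=\mathbb E\Big[u(Y_s,s)+\int_s^tR(Y_r,r)\,dr-\int_s^tF(Y_r,r)\cdot dW_r\ \Big|\ Y_t\Big].$$

*Proof.* Take $\psi\in C_c^\infty$ and let $\psi_r=\psi*\mathcal N(0,(t-r)I)$. Test the equation for $pu$ against $\psi_r$. Spatial cutoffs can be removed because $pu,pF,pR$ are integrable and $\psi_r$ has bounded derivatives. We obtain
$$\mathbb E[u\psi_t](Y_t)-\mathbb E[u\psi_s](Y_s)=\int_s^t\mathbb E[R\psi_r-F\cdot\nabla\psi_r](Y_r)\,dr .$$
Now use $\psi_r(Y_r)=\mathbb E[\psi(Y_t)\mid Y_r]$, the identity $d\psi_r(Y_r)=\nabla\psi_r\cdot dW_r$, and the Itô isometry. ∎

### A.2. Proof of Theorem 3.1

Let $t_*$ be the noise level in the theorem and put $\ell=t_*/(4L)$. Rescale space by $\sqrt\ell$, relabel $[t_*-2\ell,t_*]$ as $[-1,1]$, and divide $g$ by $\Lambda\sqrt\ell$. By (1), we then have
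$$\|\nabla^2f\|_\infty\le1,\qquad\|\nabla g\|_\infty\le1\qquad(-1\le t\le1).$$
It suffices to prove
$$\|D^kg(Y_1,1)\|_{\rm rms}\le k!\,(C\sqrt k)^k, \tag{3}$$
since undoing the scaling multiplies the right side by $\Lambda\ell^{1/2-k}$.

The score satisfies the same hypotheses as $g$, and **we run each induction for both at once**. In Leibniz formulas, binomial coefficients count terms that agree up to a permutation of legs.

**Step 1: spatial derivatives.** We claim that
$$\|\nabla^ng\|_\infty\le3^{n-1}n!\qquad(n\ge1,\ 0\le t\le1). \tag{4}$$

Let $P_{s,t}u(y)=\mathbb E[u(Y_s)\mid Y_t=y]$, with $0<t-s\le1$. Differentiating the Gaussian kernel gives
$$\nabla P_{s,t}u=\frac{\operatorname{Cov}(u(Y_s),Y_s\mid Y_t)}{t-s},$$
$$\operatorname{Cov}(Y_s\mid Y_t)=(t-s)I+(t-s)^2\nabla^2f\preceq2(t-s)I.$$
Let $u$ be matrix-valued, and apply Bessel's inequality to $u$ or $u^\top$ times a fixed unit vector. Whether the new derivative leg joins the rows or the columns, we get
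$$\|\nabla P_{s,t}u\|_{\rm op}\le\sqrt{2/(t-s)}\,\sup_y\|u(y)\|_{\rm op}. \tag{5}$$

We prove (4) for all $t\ge-1+\sum_{i=2}^ni^{-2}$, a range containing $[0,1]$. The case $n=1$ is the hypothesis. Suppose the bounds hold through order $n$. Differentiating $\mathcal Ag=0$ gives
$$\mathcal A\nabla^ng=R_n,\qquad R_n=\sum_{i=1}^n\binom ni\nabla^{n-i+1}g\cdot\nabla^i(\nabla f).$$
By Lemma A.1,
$$\|R_n\|_\infty\le3^{n-1}n!\sum_{i=1}^n(n-i+1)=\frac n2\,3^{n-1}(n+1)! .$$

Every flattening of $\nabla^{n+1}g$ has a derivative leg on a side containing at least two legs. By symmetry of derivatives, we can treat that leg as the last derivative and use (5). Apply Lemma A.3 on $[t-(n+1)^{-2},t]$ and differentiate. The singularity in (5) is integrable, so
$$\|\nabla^{n+1}g\|_\infty\le\sqrt2\Big[(n+1)3^{n-1}n!+\frac2{n+1}\cdot\frac n2\,3^{n-1}(n+1)!\Big]\le3^n(n+1)! .$$
This proves (4).

In the original units, $\nabla f(Y_t,t)=-\mathbb E[W_t\mid Y_t]/t$, so the score has moments of every order. The equation $\mathcal Ag=0$ expresses each mixed derivative below as a polynomial in $t$, the score, and tensors bounded by (4). All their moments are therefore finite, uniformly on $[0,1]$.

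**Step 2: a linear estimate.** For integers $a\ge1$ and $n\ge0$, let
$$\omega_{a,n}(t)=\binom{n+a-1}{n}6^ne^{4(n+a)t},\qquad\text{so that}\qquad
\sum_n\omega_{a,n}r^n=\Big(\frac{e^{4t}}{1-6e^{4t}r}\Big)^a.$$
For a matrix-valued function $F$, define
$$[F]_{q,a}=\sup_{n\ge0,\ t\in[0,1]}\frac{\|\nabla^nF(t)\|_q}{n!\,\omega_{a,n}(t)} .$$
This quantity is nonincreasing in $a$. Leibniz's rule and Lemma A.1 give
$$[FF']_{q,a+a'}\le[F]_{q_1,a}[F']_{q_2,a'}\qquad\text{if }\ \tfrac1{q_1}+\tfrac1{q_2}\le\tfrac1q\le\tfrac12 . \tag{6}$$
By (4) and $(n+1)3^n\le6^n$, we also have $[\nabla g]_{\infty,1}\le1$.

Suppose that $\mathcal Au=\frac12\operatorname{div}_pF$ and $u(\cdot,0)=0$, with all moments finite as above. We claim that, for $2\le q<\infty$,
$$[\nabla u]_{q,a+1}\le7\sqrt{qa}\,[F]_{q,a}. \tag{7}$$
Differentiation gives
$$\mathcal A\nabla^{n+1}u=\tfrac12\operatorname{div}_p\nabla^{n+1}F+R,\qquad
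R=\sum_{i=1}^{n+1}\binom{n+1}i\nabla^{n+1-i}(\nabla u+\tfrac12F)\cdot\nabla^i(\nabla f).$$
Lemmas A.2 and A.3, with Jensen's inequality, imply
$$\|\nabla^{n+1}u(t)\|_q\le\Big(q\int_0^t\|\nabla^{n+1}F\|_q^2\,dr\Big)^{1/2}+\int_0^t\|R\|_q\,dr . \tag{8}$$

For the first term, use
$$(n+1)\omega_{a,n+1}=6a\,\omega_{a+1,n},\qquad\int_0^t\omega_{a+1,n}^2\,dr\le\frac{\omega_{a+1,n}(t)^2}{8a}.$$
That term is at most $3\sqrt{qa}\,[F]_{q,a}\,n!\,\omega_{a+1,n}(t)$.

For the second term, let $S<\infty$ be the supremum defining $[\nabla u]_{q,a+1}$, restricted to $n\le n_0$. Since $\omega_{a+1,n-l}\le6^{-l}\omega_{a+1,n}$, the bound (4) gives, for $n\le n_0$,
$$\|R\|_q\le(n+1)!\,(S+[F]_{q,a})\sum_{l=0}^n3^l\omega_{a+1,n-l}\le2(n+1)!\,(S+[F]_{q,a})\,\omega_{a+1,n}.$$
Its time integral is at most $\frac12(S+[F]_{q,a})\,n!\,\omega_{a+1,n}(t)$. Thus (8) yields
$$S\le3\sqrt{qa}\,[F]_{q,a}+\tfrac12(S+[F]_{q,a}).$$
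Rearranging and letting $n_0\to\infty$ proves (7).

**Step 3: equations for the time derivatives.** For $-1<z\le0$, let $\Phi(\cdot,t;z)$ be the flow map from time $t$ to time $(1+z)t$. The velocity is smooth and globally Lipschitz, so $\Phi$ is a diffeomorphism carrying $p_t$ to $p_{(1+z)t}$. Set
$$G(y,t;z)=g(\Phi(y,t;z),(1+z)t),\qquad J=\nabla\Phi .$$
Along a trajectory, $G(x_t,t;z)=g(x_{(1+z)t},(1+z)t)$. Therefore $DG=(1+z)(Dg)\circ\Phi$.

We have $Dg=\frac12\operatorname{div}_p\nabla g$. Changing variables by $\Phi$ in the form $\int\nabla g\cdot\nabla\psi\,dp_{(1+z)t}$ shows that
$$(\operatorname{div}_p\nabla g)\circ\Phi=\operatorname{div}_p\big(\nabla G\,J^{-1}J^{-\top}\big).$$
Consequently,
$$\mathcal AG=\tfrac12\operatorname{div}_p\Big(\nabla G\,\big[(1+z)J^{-1}J^{-\top}-I\big]\Big). \tag{9}$$

Put $u_j=t^jD^jg/j!$, and let $u_j^*$ be the same expression for the score. The formal Taylor series at $z=0$ are
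$$G=\sum_{j\ge0}z^ju_j,\qquad J=I-\sum_{l\ge1}z^lU_l,\qquad U_l=\frac t{2l}\nabla u^*_{l-1}.$$
Only finitely many coefficients will be used, so convergence is not needed. Let $F_j$ be the coefficient of $z^j$ inside the divergence in (9). For $j\ge1$,
$$\mathcal Au_j=\tfrac12\operatorname{div}_pF_j,\qquad u_j(\cdot,0)=0. \tag{10}$$
Each term of $F_j$ has the form
$$\nabla u_{j_0}\,U_{l_1}\cdots U_{l_r},\qquad j_0\le j-1,\quad j_0+\sum_i l_i\le j, \tag{11}$$
where $r\ge0$ and some of the $U$'s may be transposed.

**Step 4: closing the recursion.** Fix $k$. Put $q_j=2k/j$ for $1\le j\le k$, and $q_0=\infty$. Define
$$a_j=\max\big([\nabla u_j]_{q_j,2j+1},\ [\nabla u_j^*]_{q_j,2j+1}\big),$$
so that $a_0\le1$.

In (11), the reciprocals of the moment exponents sum to at most $j/(2k)$. The spatial weights sum to
$$2j_0+1+\sum_i(2l_i-1)\le2j.$$
By (6), $[F_j]_{q_j,2j}\le b_j$, where $b_j$ is the coefficient of $z^j$ in
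$$a(z)\Big(\frac{1+z}{(1-za(z))^2}-1\Big),\qquad a(z)=\sum_i a_iz^i .$$
This coefficient depends only on $a_0,\dots,a_{j-1}$. Since $q_j\cdot2j=4k$, equations (7) and (10) give
$$a_j\le14\sqrt k\,b_j .$$

Let $z_0=1/(280\sqrt k)$. If $\sum_{i<j}a_iz_0^i\le2$, positivity of all coefficients gives
$$\sum_{i=1}^jb_iz_0^i\le2\Big(\frac{1+z_0}{(1-2z_0)^2}-1\Big)\le12z_0 .$$
It follows that $\sum_{i\le j}a_iz_0^i\le1+168\sqrt k\,z_0\le2$. By induction these bounds hold through $j=k$, and hence $b_k\le(280\sqrt k)^k$.

In particular, $\|F_k(t)\|_2\le e^{8k}(280\sqrt k)^k$ on $[0,1]$. Applying Lemma A.3 and the Itô isometry to (10),
$$\|u_k(Y_1,1)\|_{\rm rms}^2\le\tfrac14\int_0^1\|F_k(t)\|_2^2\,dt .$$
Since $u_k(\cdot,1)=D^kg(\cdot,1)/k!$, this proves (3). ∎

### A.3. Proof of Theorem 3.2

We have $(tD)^k=\sum_{j=1}^kS(k,j)\,t^jD^j$, where the Stirling numbers satisfy $S(k,j)\,j!\le k^k$. Also $(tD)^k(\sqrt t\,u)=\sqrt t\,(tD+\frac12)^ku$. Apply Theorem 3.1 to the score, which is $2L/t$-Lipschitz on $[t/2,t]$. Together with $\|h\|_{\rm rms}\le1$, this gives
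$$\|h^{(k)}(s)\|_{\rm rms}\le2\sqrt L\,(CLk^{3/2})^k\qquad(k\ge1). \tag{12}$$
For a $\Lambda/\sqrt t$-Lipschitz posterior feature, the prefactor is instead $2\Lambda/\sqrt L$.

Put $\tilde h(\tau)=h(H(1+\tau)/2)$, and write
$$c_m(u)=\frac2\pi\int_0^\pi u(\cos\theta)\cos m\theta\,d\theta,\qquad c_m=c_m(\tilde h).$$
Integration by parts gives $c_m(u)=(c_{m-1}(u')-c_{m+1}(u'))/(2m)$. Iterating $k$ times, for $1\le k\le m/2$, yields
$$\|c_m\|_{\rm rms}\le4\sqrt L\,(C\kappa k^{3/2}/m)^k .$$
Choose $k=\lfloor c(m/\kappa)^{2/3}\rfloor$ with $c$ small. When $k\ge1$, the bound is at most $4\sqrt Le^{-k}$. When $k=0$, use $\|c_m\|_{\rm rms}\le2$. Hence
$$\|c_m\|_{\rm rms}\le C\kappa\exp\!\big(-c(m/\kappa)^{2/3}\big)\qquad(m\ge1). \tag{13}$$
The same holds for posterior features with an extra factor $\Lambda$; there, one integration by parts handles the case $k=0$. Summing over $m>M$ and using $|T_m|\le1$ proves the theorem. ∎

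### A.4. Proof of Theorem 3.3

**The distribution.** On $\mathbb R^2$, take the density proportional to
$$e^{-x_1^2/2-x_2^2/4}\Big(1+\tfrac1{10}\cos(x_1+x_2)\Big).$$
The logarithm of the second factor has Hessian norm at most $2(0.11)/0.81<1/2$, so the density is strongly log-concave. In dimension $d$, use $d/2$ independent copies. The flow acts on each copy separately, so the normalized norms of derivatives and Chebyshev coefficients do not depend on $d$.

In two dimensions, Gaussian conditioning gives
$$p_t(y)\propto\exp\Big(-\sum_{i=1}^2\frac{y_i^2}{2(i+t)}\Big)(1+a_t\cos\theta),$$
where $\theta=b\cdot y$, $b_i=i/(i+t)$, and $a_t=\frac1{10}e^{-t(b_1+b_2)/2}$. Put $S=\partial_\theta\log(1+a_t\cos\theta)$. Then
$$\partial_if=-\frac{y_i}{i+t}+b_iS,\qquad D\theta=v-\tfrac12|b|^2S,\qquad v=-\frac12\sum_i\frac{b_iy_i}{i+t}.$$
The linear forms $\theta$ and $v$ are linearly independent.

**Lower bound on derivatives.** Let $\mathcal P_n$ denote polynomials in $y$ of degree at most $n$, with coefficients smooth in $(\theta,t)$. The operator $D$ maps $\mathcal P_n$ into $\mathcal P_{n+1}$, and only differentiation of a coefficient in $\theta$ raises the degree. By induction,
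$$(tD)^k\boldsymbol\epsilon\in A_k(t)y-\sqrt t\,b\,(tv)^k\,\partial_\theta^kS+\mathcal P_{k-1}$$
for some matrices $A_k(t)$.

Fix $t=\sqrt e$ and $k\ge2$. Conditional on $\theta$, the variable $v$ is Gaussian with a fixed variance $\nu^2>0$, and $y$ is affine in $v$. Projection onto the $k$-th Hermite polynomial gives
$$\mathbb E|(tD)^k\boldsymbol\epsilon|^2\ge t|b|^2(t\nu)^{2k}\,k!\;\mathbb E(\partial_\theta^kS)^2 .$$
Write $a_t=2\beta/(1+\beta^2)$ with $0<\beta<1$. Then $S=2\sum_{n\ge1}(-\beta)^n\sin n\theta$. The density of $\theta$ is bounded below on $[0,2\pi]$. Keeping only $n=k$ in Parseval's identity gives $\mathbb E(\partial_\theta^kS)^2\ge c(k\beta)^{2k}$. Therefore
$$\|\tilde h^{(k)}(0)\|_{\rm rms}\ge(c_1k^{3/2})^k\qquad(k\ge2) \tag{14}$$
for a universal $c_1>0$.

**Lower bound on approximation.** Let $\delta_M=\sup_{m>M}\|c_m\|_{\rm rms}$. Taking a geometric mean with (13), we have $\|c_m\|_{\rm rms}\le C\sqrt{\delta_M}\,e^{-cm^{2/3}}$ for $m>M$. Since $|T_m^{(k)}(0)|\le m^k$, equations (13) and (14) imply
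$$(c_1k^{3/2})^k\le\sum_{m\ge1}m^k\|c_m\|_{\rm rms}\le CM^k+\sqrt{\delta_M}\,(Ck^{3/2})^k .$$
Take $k=\lceil C_1M^{2/3}\rceil$, with $C_1$ large enough that $CM^k$ is at most half the left side. This gives $\delta_M\ge\exp(-CM^{2/3})$.

For any polynomial $P$ of degree at most $M$ and any $m>M$, we have $|c_m|\le2\sup_s|h-P|$ pathwise. The first assertion follows.

For the second, fix $\rho$ and $B$. The lower bound on $\delta_M$ provides an $m$ with $\|c_m\|_{\rm rms}>2B\rho^{-m}$. By the law of large numbers, $|c_m|/\sqrt d\to\|c_m\|_{\rm rms}$ in probability. The stated analytic extension would force $|c_m|/\sqrt d\le2B\rho^{-m}$, by Bernstein's coefficient bound. Its probability therefore tends to zero. ∎

### A.5. Proof of Theorem 3.4

The schedule has $N$ initial steps, $O(NM)$ geometric steps before reaching $w$, and $O(NH/w)$ further steps. This gives the bound on $K$. Below, $\|\cdot\|$ denotes the Hilbert norm $\|\cdot\|_{\rm rms}$.

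**Stability of one fit.** Fix $j\ge N$ and put $\ell=s_j-s_a$. Then $\min(s_j,w)\le\ell\le2w$, and every gap through $s_{j+1}$ is at most $\ell/N$. For a random polynomial $Q$ of degree at most $M$, define
$$\|Q\|_I^2=\frac1\ell\int_{s_a}^{s_j}\|Q\|^2ds,\qquad\|Q\|_*^2=\sum_{i=a+1}^j\frac{s_i-s_{i-1}}\ell\|Q(s_i)\|^2 .$$
We use three classical inequalities, which extend directly to Hilbert-valued polynomials:

- The $L^2$ Markov inequality [14] gives $\|Q'\|_I\le2\sqrt3M^2\ell^{-1}\|Q\|_I$.
- Legendre expansion gives $\sup_{[s_a,s_j]}\|Q\|\le(M+1)\|Q\|_I$.
- Chebyshev's extremal inequality shows that extending the interval to $s_{j+1}$ multiplies this supremum by at most $T_M(1+2/N)\le2$.

Comparison with the piecewise constant interpolant gives $\|Q\|_I\le\|Q\|_*+(\ell/N)\|Q'\|_I$. Hence $\|Q\|_I\le2\|Q\|_*$, and
$$\int_{s_a}^{s_{j+1}}\|Q\|\,ds\le\Big(1+\frac{2(M+1)}N\Big)\ell\,\|Q\|_I\le3\ell\,\|Q\|_* . \tag{15}$$

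**Error of one fit.** Let $Q$ now be the degree-$M$ Taylor polynomial of $h$ at $s_a$. By (12), for $c$ small enough in the definition of $w$,
$$\sup_{[s_a,s_{j+1}]}\|h-Q\|\le2\sqrt L\,(CLw\sqrt M)^{M+1}\le\zeta:=\sqrt L\,e^{-M}.$$
Let $E_i=\|\hat x_i-x(s_i)\|/\sigma(s_i)$, where $x(s)$ is the reference trajectory. The assumptions on the network give
$$\|e_i-Q(s_i)\|\le LE_i+\eta+\zeta .$$
Ridge fitting is linear and contracts $\|\cdot\|_*$. Its squared bias on the data $Q(s_i)$ is at most the objective value at $Q$, which is at most $2\lambda(1+\zeta)^2$. Thus, with $\xi=\eta+\zeta+\sqrt\lambda$,
$$\|P-Q\|_*\le L\max_{i\le j}E_i+C\xi .$$

**Propagation.** Subtract the exact integral equation from the update, and apply (15) to $P-Q$:
$$E_{j+1}\le e^{3w/2}E_a+Cw\Big(L\max_{i\le j}E_i+\xi\Big).$$
During the initial steps, $E_i\le we^{-M}\le w\xi$.

Put $\bar E_n=\max\{E_i:s_i\le nw\}$, so that $\bar E_0=0$. If $s_{j+1}\le(n+1)w$, then $s_a\le nw$. Therefore
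$$\bar E_{n+1}\le e^{3w/2}\bar E_n+Cw(L\bar E_{n+1}+\xi).$$
For $c$ small, $CLw\le1/2$, and rearranging gives
$$\bar E_{n+1}\le(1+CLw)\bar E_n+Cw\xi.$$
After $\lceil H/w\rceil$ iterations, $E_K\le e^{C\kappa}\xi$. Multiplying by $\sigma(H)=\sqrt{t_0}$ and absorbing $\sqrt L$ into the exponential completes the proof. ∎
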